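# The Price of Hidden Subjects: Optimal Worst-Case Rates for Subjectivity Learning with Bounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Subjectivity learning, proposed by Su, Guo and Chen, handles conflicting data by attributing each sample to a subject that is never observed. Its existing guarantees rest on uniform convergence. We ask what follows if we assume only that the problem could be learned with the subjects given. Let the loss lie in $[0,1]$, and suppose that $n$ samples with subjects give excess risk $(d/n)^\beta$ under every distribution, where $0<\beta<1$. We determine the worst minimax excess global risk of such a problem from $l$ samples without subjects, up to factors depending only on $\beta$. The result covers every bound $m\ge2$ on the number of subjects, and free attributions with any entropy penalty $T\in[0,1]$.

For soft attribution ($T=1$) the answer does not depend on $m$. For $l\ge d$ it is $(d/l)^\beta$ if $\beta<1/2$, $\sqrt{d/l}\,\ln(el/d)$ if $\beta=1/2$, and $\sqrt{d/l}$ if $\beta>1/2$. For hard attribution ($T=0$, $m$ finite), hiding the subjects multiplies the worst-case sample size for small accuracy $\varepsilon$ by order $\varepsilon^{-1}\ln m$. A related argument shows that the factor $\varepsilon^{-2}$ in the general reduction for learning mixtures in total variation can be lowered to $\varepsilon^{-1}$, up to logarithms and a slightly larger agnostic constant, and no further. Our learning rules are not claimed to be computationally efficient.

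## 1 Introduction

Most supervised learning begins after a person has sorted the data into tasks. Su, Guo and Chen (2019) proposed to leave this sorting to the machine. One image may be described as "apple", "red" and "sweet", so that no single function fits the data. Their *subjectivity learning* keeps a predictor for each subject, learns which subject each sample belongs to, and scores both choices by a *global risk*. They showed that the optimal global risk is at most the optimal traditional risk. They also gave entropy conditions sufficient for the consistency of empirical global risk minimization (EGRM).

Whether the machine can replace the human sorter depends on a further question. *If a problem can be learned when the subjects are supplied, how many samples does it need when they are not?* Entropy conditions cannot settle this, because learnable problems need not satisfy uniform convergence. The known general device is to try all $m^n$ assignments of $n$ samples and validate the results. Its standard analysis multiplies the sample size by $\varepsilon^{-2}\ln m$, and it says nothing about infinitely many subjects.

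We answer the question for bounded losses and polynomial rates. The answer depends on the *temperature* $T$, the weight of an entropy penalty on the attribution. At $T=0$ each sample goes to its best subject. At $T=1$ the global risk has the form of a negative marginal log-likelihood. For a fixed number of subjects the rates are as follows. The last two columns are exact worst-case orders, each for its own objective.

| Rate with subjects given | Enumeration bound | Hard ($T=0$) | Soft ($T=1$) |
|---|---|---|---|
| $n^{-\beta}$, $0<\beta<1/2$ | $l^{-\beta/(1+2\beta)}$ | $l^{-\beta/(1+\beta)}$ | $l^{-\beta}$ |
| $n^{-1/2}$ | $l^{-1/4}$ | $l^{-1/3}$ | $l^{-1/2}\ln l$ |
| $n^{-\beta}$, $1/2<\beta<1$ | $l^{-\beta/(1+2\beta)}$ | $l^{-\beta/(1+\beta)}$ | $l^{-1/2}$ |

The paper makes three contributions.

(1) In theory, we give one formula for the worst-case rate as a function of the sample size, the complexity, the number of subjects and the temperature. We prove matching upper and lower bounds.

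(2) In method, we show that a learner which needs the subjects already supplies the variance and information bounds required for chaining. We assume no capacity condition, convexity or identifiability.

(3) In application, we address a question of Ashtiani, Ben-David and Mehrabian (2018), who asked whether the factor $\varepsilon^{-2}\ln m$ in their reduction for mixtures is tight. For $0<\beta<1$ the correct power is $\varepsilon^{-1}$, and the factor $\ln m$ is necessary.

## 2 Related Work

Earlier guarantees are of two kinds. The first kind restricts the model. Su, Guo and Chen (2019) and Zhang, Jiang and Chen (2021) use VC-type capacities. Pal et al. (2022) study the minimum loss of several linear regressors, and Ghosh (2026) analyzes EM for smooth, strongly convex losses. Such assumptions exclude many learnable problems. Even convex Lipschitz problems can be learnable while uniform convergence and empirical risk minimization fail (Shalev-Shwartz et al. 2010; Feldman 2016).

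The second kind uses a given learner as a black box. The closest work is Ashtiani, Ben-David and Mehrabian (2018), who learn mixtures by enumerating the partitions of a sample. Hopkins et al. (2022) enumerate labellings to reduce agnostic to realizable learning. Both pay $\varepsilon^{-2}$ for validation. For a single convex Lipschitz problem, Carmon, Livni and Yehudayoff (2023) showed that empirical risk minimization pays only $\varepsilon^{-1}$ per dimension, up to logarithms. Their proof uses convexity, which minimizing over the attribution destroys.

Several ingredients of our proofs are classical:

- The learning rule combines stochastic EM (Celeux and Diebolt 1985) with a Gibbs posterior (Catoni 2007). Identity (3) is the free-energy identity of Neal and Hinton (1998).
- Summing estimation errors to obtain a code length is familiar from Yang and Barron (1999). Information bounds and their chaining follow Audibert and Bousquet (2007), Xu and Raginsky (2017), and Asadi, Abbe and Verdú (2018).
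- The reweighting in Lemma 2 is a repeated game in the spirit of Freund and Schapire (1996).
- The lower bound uses the random code penalty of Feldman (2016), and stability for self-bounded losses (Bousquet and Elisseeff 2002; Srebro, Sridharan and Tewari 2010).

We know of no published work that preserves the rate of a general learner when the subjects are hidden, or that determines the loss when the rate cannot be preserved.

## 3 The Framework of Learning with Hidden Subjects

This section states the assumption, defines the objective, and gives the main theorem.

### Problem Statement

A *problem* consists of standard Borel spaces $\Lambda$, $Z$ and $\mathcal T$ of parameters, data and subjects, a known prior $\nu$ on $\mathcal T$, and a measurable loss $L:\Lambda\times Z\times\mathcal T\to[0,1]$. If $\mathcal T$ is finite, $\nu$ has full support. A data point $z$ may be an input–output pair. The word *label* always means its subject $\tau$. One parameter $\alpha$ describes the predictors of all subjects, so they may share components. Learning rules are measurable, may be randomized, and take values in $\Lambda$.

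**Definition 1.** Let $d\ge1$ be an integer and $0<\beta<1$. A problem has **labelled rate** $(d,\beta)$ if there is a rule $A$ with the following property. For every law $P$ on $Z\times\mathcal T$ and every $n\ge1$, the output $a$ of $A$ on $n$ independent draws from $P$ satisfies

$$\mathbb E\int L(a,\cdot)\,dP-\inf_{\alpha}\int L(\alpha,\cdot)\,dP\le (d/n)^\beta. \tag{1}$$

### Global Risk Functional

When the subjects are hidden, the learner sees $l$ independent draws from an unknown law $\mu$ on $Z$.

**Definition 2.** The **global risk at temperature** $T\in[0,1]$ is

$$R(\alpha)=\inf_h\iint\big(L(\alpha,z,\tau)+T\ln h(z,\tau)\big)\,h(z,\tau)\,d\nu(\tau)\,d\mu(z).$$

The infimum is over attributions $h\ge0$ with $\int h(z,\tau)\,d\nu(\tau)=1$ for every $z$. We allow $T=0$ only for finite $\mathcal T$. The excess risk is $\mathcal E(\alpha)=R(\alpha)-\inf R$.

At $T=0$ this is the functional of Su, Guo and Chen, minimized over attributions. As in their worked example, the attribution is *free*: the total mass received by a subject is not prescribed.

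Write $\mu f=\int f\,d\mu$. The Gibbs variational formula gives $R(\alpha)=\mu Q_\alpha$ and an optimal attribution $p_\alpha$, where

$$Q_\alpha(z)=-T\ln\int e^{-L(\alpha,z,\tau)/T}d\nu(\tau),\qquad p_\alpha(d\tau|z)=e^{(Q_\alpha(z)-L(\alpha,z,\tau))/T}\nu(d\tau). \tag{2}$$

At $T=0$, $Q_\alpha=\min_\tau L$ and $p_\alpha(\cdot|z)$ is the point mass at the first minimizer. Always $0\le Q_\alpha\le1$. For $T>0$, substitution in (2) gives, for all $a,\alpha,z$,

$$Q_a(z)-Q_\alpha(z)+T\,\mathrm{KL}\big(p_\alpha(\cdot|z)\,\|\,p_a(\cdot|z)\big)=\int\big(L(a,z,\tau)-L(\alpha,z,\tau)\big)\,p_\alpha(d\tau|z). \tag{3}$$

At $T=0$, (3) holds with "$\le$" and without the divergence term.

Latent variable models are an example. Suppose the complete-data log-loss lies in an interval of length $b\ge1$. After shifting it and dividing by $b$, the marginal log-loss becomes $Q_\alpha$ at $T=1/b$.

### Rate Gap

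Let $2\le m\le\infty$, with $T>0$ if $m=\infty$. Define

$$\mathfrak M=\sup_{\text{problems}}\ \inf_{\hat\alpha}\ \sup_\mu\ \mathbb E\,\mathcal E(\hat\alpha).$$

The outer supremum is over problems with labelled rate $(d,\beta)$ and at most $m$ subjects; $m=\infty$ allows any $\mathcal T$. The rule $\hat\alpha$ sees $l$ samples without labels. For each *level* $k\ge0$ put

$$n_k=2^kd,\qquad \gamma_k=2^{-\beta k},\qquad T_k=\max\Big\{T,\frac{\gamma_k}{\log_2m}\Big\},\qquad u_k=\frac{n_k}{T_k\,l}.$$

Thus $\gamma_k$ is the error bound of $A$ on $n_k$ labelled samples. Below, $C$ and the constants in $\asymp$ depend only on $\beta$.

**Theorem 1 (The price of hidden subjects).** For all $d,\beta,m,T$ as above and all $l\ge1$,

$$\mathfrak M\ \asymp\ \Psi:=\sum_{k\ge0}\gamma_k\min\{1,\sqrt{u_k}\}.$$

*Proof.* Combine Theorems 2 and 3 below. ∎

**Corollary 1.** (a) If $T\log_2m\ge1$ and $Tl\ge d$, then

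$$\mathfrak M\asymp\begin{cases}(d/(Tl))^\beta,&\beta<1/2,\\ \sqrt{d/(Tl)}\,\ln(eTl/d),&\beta=1/2,\\ \sqrt{d/(Tl)},&\beta>1/2.\end{cases}$$

(b) If $T=0$ and $l\ge d\log_2m$, then $\mathfrak M\asymp(d\log_2m/l)^{\beta/(1+\beta)}$.

*Proof.* Supplementary Material, Section E. ∎

For $T=1$ and $\beta<1/2$, the guarantee (1) therefore survives the loss of the labels, up to a constant, even with a continuum of subjects. At $\beta=1/2$ the logarithm cannot be removed, even with two subjects.

## 4 The Theory of Learning with Hidden Subjects

We first describe the learning rule and the two lemmas behind its analysis. We then show that it is optimal and draw two consequences.

### Principle of Self-Labelling

Call level $k$ *cold* if $\gamma_k>T\log_2m$, and *warm* otherwise. Thus $T_k=T>0$ at warm levels. Take independent batches $S_0,S_1,\dots$ of $n_0,n_1,\dots$ points from $\mu$.

The **free run** treats the batches in order. It labels the points of $S_k$ independently and applies $A$ to the labelled batch, obtaining $a_k$. The label of a point $z$ is drawn

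- uniformly from $\mathcal T$, if $k$ is cold;
- from $\nu$, if $k=0$ is warm;
- from $p_{a_{k-1}}(\cdot|z)$, if $k\ge1$ is warm.

The free run may end at a poor parameter. We use it only to define a prior.

**Definition 3 (Self-labelling rule).** Fix a small constant $c=c(\beta)\le1/4$. If $u_0>c$, return any parameter. Otherwise let $J$ be the last level with $u_J\le c$. Split the sample into $S=(S_0,\dots,S_J)$ and a remainder $D$ of size $N$, with empirical measure $\mu_D$. Let $P_S$ be the law of $a_J$ given $S$ in the free run. Return a draw $\hat\alpha$ from

$$G(da)\ \propto\ \exp\big(-\sqrt{u_J}\,N\,\mu_DQ_a\big)\,P_S(da).$$

Since $T_J\le1$, the batches use at most $2n_J\le2cl$ points, so $N\ge l/2$. The rule is a randomized form of EGRM over the outputs of $A$.

### Information in the Missing Labels

The **run guided by $\alpha$** is the same procedure with every label drawn from $p_\alpha(\cdot|z)$. Let $\mathbb P_k$ and $\mathbb P_k^\alpha$ be the joint laws of the points, labels and outputs up to level $k$ in the free and guided runs.

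**Lemma 1.** In the run guided by $\alpha$, $\mathbb ER(a_k)\le R(\alpha)+\gamma_k$. Moreover,

$$\mathrm{KL}(\mathbb P_k^\alpha\,\|\,\mathbb P_k)\le C\,\frac{n_k}{T_k}\big(\gamma_k+\mathcal E(\alpha)\big).$$

*Proof.* Supplementary Material, Section A. ∎

At a warm level, the parameter learned from one batch nearly predicts the labels of the next. Good labels then cost about $\gamma_k/T$ nats each, where enumeration pays $\ln m$.

### Convergence without Uniformity

A small information cost is not enough, because validation also needs small variance. Two nearly optimal parameters can have very different losses, so we cannot compare $\hat\alpha$ with a fixed optimum. We compare it with a relearned copy of itself. Write $\|\cdot\|$ for the norm of $L^2(\mu)$.

**Lemma 2 (Relearning).** For every $\mu$ and $k$ there are a Markov kernel $\mathsf K_k$ on $\Lambda$ and a law $\Pi_k$ with the following properties. For every $\alpha$, the function $\Delta_{k,\alpha}=\int Q_a\,\mathsf K_k(\alpha,da)-Q_\alpha$ satisfies

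$$\mu\Delta_{k,\alpha}\le5\gamma_k,\qquad \|\Delta_{k,\alpha}\|^2\le C\big(\gamma_k+\mathcal E(\alpha)\big),$$

and

$$\mathrm{KL}\big(\mathsf K_k(\alpha,\cdot)\,\|\,\Pi_k\big)\le C\,\frac{n_k}{T_k}\big(\gamma_k+\mathcal E(\alpha)\big).$$

*Proof.* Supplementary Material, Section B. ∎

These kernels depend on $\mu$ and appear only in the analysis. Applying them from fine to coarse levels gives the upper bound.

**Theorem 2 (Upper bound).** For every problem with labelled rate $(d,\beta)$ and at most $m$ subjects, and every $\mu$, the self-labelling rule satisfies $\mathbb E\,\mathcal E(\hat\alpha)\le C\Psi$.

*Proof.* Supplementary Material, Section C. ∎

### Optimality of the Rate

**Theorem 3 (Lower bound).** For all $d,\beta,m,T,l$ as in Theorem 1, there is a problem with labelled rate $(d,\beta)$ and at most $m$ subjects on which every rule satisfies $\sup_\mu\mathbb E\,\mathcal E(\hat\alpha)\ge\Psi/C$. In this problem $Z$ is finite and $L$ is convex in $\alpha$.

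*Proof.* Supplementary Material, Section D. ∎

The problem has one block of parameters for each of several levels. With labels, every block is strongly convex, and the error is dominated by the blocks near one level. Without labels, each block has exponentially many competing minima, and the coarse blocks contribute too. This is the source of the logarithm at $\beta=1/2$.

### Controlling the Number of Subjects

Su, Guo and Chen asked how the number of subjects should be tied to the sample size. For separate predictors, Theorem 2 gives a sufficient rule with no capacity assumption.

**Corollary 2.** Let $L_0:W\times Z\to[0,1]$ be a traditional, one-subject problem with rate $(d,\beta)$. For finite $m\ge2$, put $\Lambda=W^m$ and $L(\alpha,z,\tau)=L_0(\alpha_\tau,z)$. Then Theorem 2 holds with $2md$ in place of $d$. In particular, the expected excess global risk tends to zero, uniformly in $\mu$, whenever $m\ln m/l\to0$ or $m/(Tl)\to0$.

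*Proof.* Supplementary Material, Section E. ∎

For example, bounded convex $1$-Lipschitz losses on a Hilbert unit ball have $\beta=1/2$ and $d=O(1)$ (Shalev-Shwartz et al. 2010). At $T=1$, $m$ such subjects can be learned with error $O(\sqrt{m/l}\,\ln(el))$ in any dimension. Theorem 3 uses shared parameters, so we do not claim that Corollary 2 is optimal among problems with separate predictors.

### Learning the Data Distribution

Self-labelling also helps when each subject is a distribution. Let $\mathcal F$ be a class of densities with respect to a fixed $\sigma$-finite measure. Let $\mathcal F^m$ be the class of its $m$-component mixtures, and put $\mathrm{opt}(\mathcal F,\mu)=\inf_{f\in\mathcal F}\mathrm{TV}(f,\mu)$. Following Ashtiani, Ben-David and Mehrabian (2018), assume:

**(H)** There are $C_0\ge1$, $0<\beta<1$ and a function $d(\delta)\ge\ln(e/\delta)$ with the following property. For all $\varepsilon,\delta\in(0,1)$, a learner given at least $d(\delta)\varepsilon^{-1/\beta}$ samples from any density $\mu$ returns, with probability at least $1-\delta$, a density within total variation $C_0\,\mathrm{opt}(\mathcal F,\mu)+\varepsilon$ of $\mu$.

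They learn $\mathcal F^m$ with agnostic constant $3C_0$ from $O\big(d(\delta/3m)\,\varepsilon^{-1/\beta}\cdot m\ln m/\varepsilon^2\big)$ samples, also for $\beta=1$. The fourth remark after their Theorem 5 asks whether the factor $\ln m/\varepsilon^2$ is tight.

**Theorem 4.** Let $2\le m<\infty$ and $0<\varepsilon,\delta\le1/100$. Implied constants depend only on $\beta$ and $C_0$.

(i) Under (H), one can learn any density $\mu$ to within $(3C_0+1)\,\mathrm{opt}(\mathcal F^m,\mu)+\varepsilon$, with probability $1-\delta$, from

$$O\Big(d(\delta')\,\varepsilon^{-1/\beta}\cdot\frac{m\ln(m/\varepsilon)}{\varepsilon}\Big)\ \text{samples},\qquad \delta'\asymp\frac{\delta}{m\ln(1/\varepsilon)}.$$

(ii) For every $d_0\ge1$ there is a class, depending on $m$ and $\varepsilon$, that satisfies (H) with $C_0=11$ and $d(\delta)=O(d_0+\ln(1/\delta))$, and for which learning every $\mu\in\mathcal F^m$ to within $\varepsilon$ with probability $3/4$ requires

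$$\Omega\Big(d_0\,\varepsilon^{-1/\beta}\cdot\frac{m\ln m}{\varepsilon}\Big)\ \text{samples}.$$

*Proof.* Supplementary Material, Section F. ∎

## 5 Conclusion

For bounded losses, a polynomial rate with the subjects given is enough for subjectivity learning, and Theorem 1 gives the worst-case price of hiding them. Soft attribution preserves every exponent below $1/2$ and loses exactly one logarithm at $1/2$. Hard attribution costs a factor $\varepsilon^{-1}\ln m$ in sample size. We have not treated efficient computation, unbounded losses, or attributions with a prescribed subject marginal. The gap between $\ln m$ and $\ln(m/\varepsilon)$ in Theorem 4 also remains open.

---

# Supplementary Material

We repeatedly use these consequences of the definitions:

- $T_k\le1$, and $T_k$ is nonincreasing in $k$.
- $\gamma_{k-1}\le2\gamma_k$ and $2\le u_{k+1}/u_k\le4$.
- $n_k\gamma_k\ge1$, and $n_k\gamma_k$ grows geometrically because $\beta<1$.

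We also use Fano's inequality in the following form. Suppose an index is uniform on $M$ values, and each of the corresponding sample laws has divergence at most $K$ from one fixed law. Then any guess of the index is correct with probability at most $(K+\ln2)/\ln M$.

## A. Proof of Lemma 1

In the guided run, each labelled batch consists of independent draws from $\mu(dz)p_\alpha(d\tau|z)$. Integrating (3) against $\mu$ and applying (1) gives

$$\mathbb E\big[R(a_i)-R(\alpha)+T\,\mu\mathrm{KL}(p_\alpha\|p_{a_i})\big]\le\gamma_i, \tag{4}$$

where the divergence term is absent if $T=0$. This proves the first claim.

The two runs differ only in how they draw labels. By the chain rule, their divergence is $\sum_{i\le k}n_i\chi_i$, where $\chi_i$ is the expected divergence for one label at level $i$, computed under the guided run. There are three cases.

- If $i$ is cold, then $\chi_i\le\ln m\le\gamma_i/T_i$.
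- If $i=0$ is warm, then $\chi_0\le1/T$, because $\ln(dp_\alpha/d\nu)\le1/T$.
- If $i\ge1$ is warm, then $\chi_i=\mathbb E\,\mu\mathrm{KL}(p_\alpha\|p_{a_{i-1}})$, because $S_i$ is independent of $a_{i-1}$. By (4) and $R(a_{i-1})\ge\inf R$, this is at most $(\gamma_{i-1}+\mathcal E(\alpha))/T$.

In every case $\chi_i\le(2\gamma_i+\mathcal E(\alpha))/T_k$. Finally, $\sum_{i\le k}n_i\le2n_k$ and $\sum_{i\le k}n_i\gamma_i\le Cn_k\gamma_k$. ∎

## B. Proof of Lemma 2

**Thinned samples.** Let $A$ return a fixed parameter on the empty sample. Its expected excess risk on $n'\ge0$ samples is then at most $(2d/(n'+1))^\beta$. If $n'\sim\mathrm{Bin}(n,\pi)$ with $\pi>0$, then $\mathbb E[1/(n'+1)]\le1/(n\pi)$. Jensen's inequality gives

$$\pi\,\mathbb E\Big(\frac{2d}{n'+1}\Big)^\beta\le\pi^{1-\beta}\Big(\frac{2d}{n}\Big)^\beta. \tag{5}$$

Fix $\alpha$ and a measurable $\xi:Z\to[-\frac14,\frac14]$. Draw $n_k$ pairs from $\mu(dz)p_\alpha(d\tau|z)$, and keep each independently with probability $\frac12+\xi(z)$. Let $a(\xi)$ be the output of $A$ on the kept pairs, and put

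$$\Delta^\xi=\mathbb E\,Q_{a(\xi)}-Q_\alpha.$$

This function takes values in $[-1,1]$. Given their number, the kept pairs are independent with law $(\frac12+\xi)\,\mu\,p_\alpha/\pi$, where $\pi=\mu(\frac12+\xi)$. Multiply (3) by $\frac12+\xi$, drop the divergence, and integrate. Then (1) and (5) give

$$\mu\big[(\tfrac12+\xi)\Delta^\xi\big]\le2\gamma_k. \tag{6}$$

**Choice of the weights.** Put $\bar\Delta_0=0$, and for $t\ge1$ define

$$\xi_t=\tfrac14\bar\Delta_{t-1},\qquad \Delta_t=\Delta^{\xi_t},\qquad \bar\Delta_t=\frac1t\sum_{j\le t}\Delta_j.$$

Expanding the square and applying (6),

$$\begin{aligned}t\|\bar\Delta_t\|^2-(t-1)\|\bar\Delta_{t-1}\|^2&=8\,\mu(\xi_t\Delta_t)-16\|\xi_t\|^2+\tfrac1t\|\Delta_t-\bar\Delta_{t-1}\|^2\\&\le16\gamma_k-4\mu\Delta_t-16\|\xi_t\|^2+\tfrac4t.\end{aligned}$$

Choose $M$ with $(1+\ln M)/M\le\gamma_k$. Summing over $t\le M$ and dividing by $4M$ yields

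$$\mu\bar\Delta_M+\tfrac14\|\bar\Delta_M\|^2+\frac4M\sum_{t\le M}\|\xi_t\|^2\le5\gamma_k. \tag{7}$$

Let $\mathsf K_k(\alpha,\cdot)$ be the law of $a(\xi_t)$ for $t$ uniform on $\{1,\dots,M\}$. Every step is jointly measurable in $(\alpha,z)$, so this is a Markov kernel, and $\Delta_{k,\alpha}=\bar\Delta_M$.

The first claim follows from (7). No parameter has risk below $\inf R$, so $\mu\bar\Delta_M\ge-\mathcal E(\alpha)$. The other two terms on the left of (7) are therefore each at most $5\gamma_k+\mathcal E(\alpha)$. This proves the second claim.

**Information.** Take the labelled batch at level $k$ of the free run, keep each pair with probability $\frac12$, and apply $A$. Let $\Pi_k$ be the law of the result. The parameter $a(\xi)$ is obtained in the same way from the guided run, with probabilities $\frac12+\xi(z)$.

We have $\mathrm{KL}(\mathrm{Ber}(\frac12+\xi)\,\|\,\mathrm{Ber}(\frac12))\le4\xi^2$. Convexity, data processing and the chain rule give

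$$\mathrm{KL}\big(\mathsf K_k(\alpha,\cdot)\,\|\,\Pi_k\big)\le\mathrm{KL}(\mathbb P_k^\alpha\|\mathbb P_k)+n_k\cdot\frac4M\sum_{t\le M}\|\xi_t\|^2.$$

The third claim follows from Lemma 1, the bound just obtained, and $T_k\le1$. ∎

## C. Proof of Theorem 2

We begin with a standard inequality. Let $U$ be any random element, and let $f_U:Z\to[-1,1]$ depend measurably on $U$. For $0<\lambda\le1$,

$$\mathbb E(\mu_D-\mu)f_U\le\lambda\,\mathbb E\|f_U\|^2+\frac{I(U;D)}{\lambda N}. \tag{8}$$

Indeed, $e^y\le1+y+y^2$ for $|y|\le1$. Hence $\exp\big(\lambda N(\mu_D-\mu)f_U-\lambda^2N\|f_U\|^2\big)$ has mean at most one under the product of the laws of $U$ and $D$. The Donsker–Varadhan inequality gives (8).

If $u_0>c$, then $\Psi\ge\sqrt c$ and the theorem is trivial. Otherwise put

$$x=\mathbb E\,\mathcal E(\hat\alpha),\qquad \eta=\sqrt{u_J},\qquad \mathcal I=\mathbb E\,\mathrm{KL}(G\|P_S).$$

The constants in Steps 1–3 do not depend on $c$.

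**Step 1: the empirical risk.** The law $G$ minimizes $\int\mu_DQ_a\,G'(da)+\mathrm{KL}(G'\|P_S)/(\eta N)$ over all laws $G'$. Choose $\alpha^\circ$ with $\mathcal E(\alpha^\circ)\le\gamma_J$. Let $G'$ be the law of $a_J$ given $S$ in the run guided by $\alpha^\circ$. It does not depend on $D$.

The batches $S$ have the same law in both runs. Lemma 1 and data processing therefore give $\mathbb E\,\mathrm{KL}(G'\|P_S)\le Cu_Jl\gamma_J$. Lemma 1 also gives $\mathbb E\int R\,dG'\le\inf R+2\gamma_J$. Since $N\ge l/2$,

$$\mathbb E\,\mu_DQ_{\hat\alpha}+\frac{\mathcal I}{\eta N}\le\inf R+C\gamma_J. \tag{9}$$

Because $S$ and $D$ are independent, we also have $I(\hat\alpha;D)\le I(\hat\alpha;D\mid S)\le\mathcal I$.

**Step 2: the chain.** Put $\alpha_{J+1}=\hat\alpha$. For $k=J,\dots,0$, draw $\alpha_k$ from $\mathsf K_k(\alpha_{k+1},\cdot)$ using fresh randomness.

By the first claim of Lemma 2, step $k$ raises the expected risk by at most $5\gamma_k$. Hence $\mathbb E\,\mathcal E(\alpha_{k+1})\le x+C\gamma_k$. The other two claims then give

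$$\mathbb E\|\Delta_{k,\alpha_{k+1}}\|^2\le C(x+\gamma_k),\qquad I(\alpha_k;D)\le I(\alpha_k;\alpha_{k+1})\le Cu_kl\,(x+\gamma_k). \tag{10}$$

For every $z$ we have $\mathbb E[Q_{\alpha_k}(z)\mid\alpha_{k+1},D]=Q_{\alpha_{k+1}}(z)+\Delta_{k,\alpha_{k+1}}(z)$. Therefore

$$\mathbb E(\mu-\mu_D)Q_{\hat\alpha}=\mathbb E(\mu_D-\mu)\Delta_{J,\hat\alpha}+\sum_{k=0}^{J}\mathbb E(\mu_D-\mu)f_k, \tag{11}$$

where $f_0=-Q_{\alpha_0}$ and $f_k=\Delta_{k-1,\alpha_k}$ for $k\ge1$.

**Step 3: summation.** Apply (8) with $\lambda=\eta$ to the first term on the right of (11). It is at most $C\sqrt{u_J}(x+\gamma_J)+\mathcal I/(\eta N)$.

Each $f_k$ is a function of $\alpha_k$ and satisfies $\mathbb E\|f_k\|^2\le C(x+\gamma_k)$. For $k=0$ this holds because $\gamma_0=1$. By (10) and (8) with $\lambda=\sqrt{u_k}$, the $k$-th term of the sum is at most $C\sqrt{u_k}(x+\gamma_k)$.

Now add (9). The terms in $\mathcal I$ cancel, leaving

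$$x\le C\gamma_J+C\sum_{k\le J}\sqrt{u_k}\,(x+\gamma_k).$$

Since $\sum_{k\le J}\sqrt{u_k}\le4\sqrt c$, we may fix $c=c(\beta)$ so that the coefficient of $x$ on the right is at most $\frac12$. Finally, $u_J>c/4$ gives $\gamma_J\le2c^{-1/2}\gamma_J\sqrt{u_J}$. Hence $x\le C\Psi$. ∎

## D. Proof of Theorem 3

### Choice of levels

Put $\theta_k=\min\{1,\sqrt{u_k}\}$. At a cold level,

$$\gamma_k\theta_k=\min\Big\{\gamma_k,\sqrt{\gamma_kn_k\log_2m/l}\Big\}.$$

This is the minimum of a decreasing and an increasing geometric sequence. Its sum over the cold levels is therefore at most $C$ times its largest term. So there is a finite set $\mathcal J$ of levels, at most one of them cold, with

$$\sum_{k\in\mathcal J}\gamma_k\theta_k\ge\Psi/C. \tag{12}$$

Put $r_k=\lfloor\min\{\log_2m,1/T_k\}\rfloor\ge1$. Then $\frac12\min\{1,T_k\log_2m\}\le r_kT_k\le1$. The ratio $\gamma_k/(T_k\log_2m)$ equals one at a cold level. Along the warm levels it is at most one and decays geometrically. Hence

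$$\sum_{k\in\mathcal J}\frac{\gamma_k}{r_kT_k}\le C. \tag{13}$$

### The problem

Let $g_k=\kappa\gamma_k$, where $\kappa=\kappa(\beta)\le1$ is a small constant. Let $s_k$ be the least multiple of $r_k$ that is at least $64\gamma_kn_k/T_k$. Since $r_k\le1/T_k$,

$$64\le64\gamma_kn_k\le s_kT_k\le65\gamma_kn_k.$$

Split $\{1,\dots,s_k\}$ into ordered groups of size $r_k$. In this section $\mathbb R^{s_k}$ carries the inner product $\langle w,w'\rangle=s_k^{-1}\sum_iw_iw_i'$, with norm $|w|$.

Choose $\mathcal C_k\subset\{\pm1\}^{s_k}$ with at least $e^{s_k/8}$ elements and $\langle\sigma,\sigma'\rangle\le\frac12$ for distinct elements. A greedy choice works: by Hoeffding's inequality, each chosen word excludes at most a fraction $e^{-s_k/8}$ of the cube. For $B\subseteq\mathcal C_k$ put

$$\phi_B(w)=\max\big(\{0\}\cup\{2\langle w,\sigma\rangle-1:\sigma\in B\}\big).$$

This function is convex and $2$-Lipschitz. It lies in $[0,1]$ on $\operatorname{conv}\mathcal C_k$, and $\phi_B(\sigma)=\mathbf 1\{\sigma\in B\}$ for $\sigma\in\mathcal C_k$.

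Let $H(y)$ equal $0$ for $y\le0$, $y^2/2$ for $0\le y\le1$, and $y-\frac12$ for $y\ge1$. Then $H$ is convex, nondecreasing and $1$-Lipschitz, and $(H')^2\le2H$.

The subjects are $\tau\in\{\pm1\}^r$ with $r=\max_{k\in\mathcal J}r_k$, and $\nu$ is uniform. There are at most $m$ subjects. A parameter is $\alpha=(v_k)_{k\in\mathcal J}$, where $v_k=(w_k,b_k)\in\operatorname{conv}\mathcal C_k\times[0,1]$.

The space $Z$ consists of a null point and, for each $k\in\mathcal J$, two kinds of points. For $v=(w,b)$ we define the block loss $\ell_k$ on them as follows.

- For each group $(i_1,\dots,i_{r_k})$ there is a *group point*, with
$$\ell_k(v,z,\tau)=\frac{T_k}4\sum_{j\le r_k}H(2+\tau_jw_{i_j}-3b).$$
- For each $B\subseteq\mathcal C_k$ there is a *code point*, with
$$\ell_k(v,z,\tau)=\tfrac14H(2+\phi_B(w)-3b).$$

At all other points $\ell_k=0$. The loss is

$$L(\alpha,z,\tau)=\sum_{k\in\mathcal J}\Big[g_k\big(|w_k|^2+b_k^2+63b_k\big)+\ell_k(v_k,z,\tau)\Big].$$

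It is convex in $\alpha$. For small $\kappa$ we have $0\le L\le65\sum_kg_k+\frac58\le1$.

### The labelled rate

The blocks can be learned separately, and their excess risks add. Fix a block and drop its index, except in $T_k$. Give $v=(w,b)$ the norm $|v|^2=|w|^2+b^2$, and put $\Gamma=sT_k\ge64$.

We bound the subgradients of $\ell$ in this norm using $(H')^2\le2H$. At a group point the squared norm is at most $(sT_k/2+9/2)\,\ell$. At a code point it is at most $\frac{13}2\ell$. Both are at most $\Gamma\ell$. By convexity, for every labelled point $\zeta$,

$$\ell(v,\zeta)-\ell(v',\zeta)\le\sqrt{\Gamma\ell(v,\zeta)}\;|v-v'|. \tag{14}$$

Let $F$ be the risk of the block, including the term multiplied by $g$, under an arbitrary labelled law. Setting $b=1$ makes $\ell$ vanish, so $0\le\min F\le65g$.

Let $v$ minimize the empirical version $\hat F$ of $F$ on $\zeta_1,\dots,\zeta_n$. Let $v'$ be the minimizer after $\zeta_1$ is replaced by an independent copy $\zeta_1'$. Put

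$$X=\ell(v',\zeta_1)-\ell(v,\zeta_1)+\ell(v,\zeta_1')-\ell(v',\zeta_1'),\qquad Y=\ell(v',\zeta_1)+\ell(v,\zeta_1').$$

Strong convexity of the two empirical risks gives $2g|v-v'|^2\le X/n$. Inequality (14) gives $X\le\sqrt{2\Gamma Y}\,|v-v'|$. Together they give $X\le\Gamma Y/(gn)$.

By symmetry, $\mathbb EX=2\,\mathbb E[F(v)-\hat F(v)]$ and $\mathbb EY\le2\,\mathbb EF(v)$. Also $\mathbb E\hat F(v)\le\min F$. Hence

$$\mathbb EF(v)-\min F\le\frac{\Gamma}{gn}\,\mathbb EF(v).$$

If $n\ge2\Gamma/g$, output $v$. Then $\mathbb EF(v)\le130g$, and the excess risk is at most $130\Gamma/n$. Otherwise output any point with $b=1$, whose excess risk is at most $65g$. In both cases the excess risk is at most $130\min\{g,\Gamma/n\}$.

Sum over the blocks, splitting the geometric series at $n_k=\kappa n$. The total is at most

$$C\sum_{k\ge0}\gamma_k\min\{\kappa,n_k/n\}\le C\kappa^{1-\beta}(d/n)^\beta.$$

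For small $\kappa$ this proves (1).

### The global risk

Choose $\sigma_k^*\in\mathcal C_k$ independently and uniformly, and define $\mu$ as follows.

- With probability $80g_k/(r_kT_k)$, draw a uniform group point of block $k$.
- With probability $4g_k$, draw a code point of block $k$. Its set $B$ contains the words independently: $\sigma_k^*$ with probability $(1-\theta_k)/2$, and every other word with probability $1/2$.
- Put the remaining mass on the null point.

By (13), this is a probability law for small $\kappa$.

The global risk is a sum $\sum_kR_k(v_k)$. At a group point, the integral in (2) factorizes over the coordinates of $\tau$. Dropping the index again and writing $t=T/T_k\in[0,1]$,

$$\frac{R_k(w,b)}g=|w|^2+b^2+63b+\frac{80}s\sum_i\psi(w_i,b)+\mathbb E_BH(2+\phi_B(w)-3b),$$

where

$$\psi(y,b)=-t\ln\Big(\tfrac12\sum_\pm e^{-H(2\pm y-3b)/(4t)}\Big).$$

At $t=0$, this formula and the next are read as limits.

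The last two terms of $R_k/g$ are together $63$-Lipschitz in $b$. So $R_k(w,b)\ge R_k(w,0)$. For $|y|\le1$ we have $\psi(y,0)=\frac38-t\ln\cosh(y/(4t))$, and therefore

$$\psi(y,0)-\psi(1,0)=\frac14\int_{|y|}^1\tanh\frac{y'}{4t}\,dy'\ge\frac{1-y^2}{40}.$$

Here we used $\tanh(y'/4)\ge y'/5$ on $[0,1]$. It follows that, for a constant $K_k$,

$$R_k(w,b)/g\ge K_k+1-|w|^2+\mathbb E_B\phi_B(w). \tag{15}$$

Equality holds at $(\sigma^*,0)$, where the right side is $K_k+(1-\theta)/2$.

Given $w$, let $\hat\sigma$ maximize $\langle w,\sigma\rangle$ over $\mathcal C$, and put $\rho=(2\langle w,\hat\sigma\rangle-1)_+\in[0,1]$. Since $w\in\operatorname{conv}\mathcal C$,

$$|w|^2\le\langle w,\hat\sigma\rangle\le(1+\rho)/2.$$

Also $\mathbb E_B\phi_B(w)\ge\rho\Pr(\hat\sigma\in B)$. So the right side of (15) is at least $K_k+(1-\theta)/2$ in all cases, and at least $K_k+\frac12$ if $\hat\sigma\ne\sigma^*$. Consequently

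$$\mathcal E(\alpha)\ge\frac12\sum_{k\in\mathcal J}g_k\theta_k\,\mathbf 1\{\hat\sigma_k\ne\sigma_k^*\}. \tag{16}$$

Fix $k$ and condition on the words of the other blocks. Compare the law of the sample with the law obtained by setting $\theta_k=0$. The divergence is at most

$$4lg_k\theta_k^2\le4\gamma_kn_k/T_k\le s_k/16.$$

Since $\ln|\mathcal C_k|\ge s_k/8\ge8$, Fano's inequality gives $\Pr(\hat\sigma_k=\sigma_k^*)\le3/5$ for every rule. By (16) and (12), the average excess risk is at least $\frac\kappa5\sum_{k\in\mathcal J}\gamma_k\theta_k\ge\Psi/C$. ∎

## E. Proofs of the Corollaries

**Corollary 1.** In case (a), $T_k=T$ for every $k$. The $k$-th term of $\Psi$ is $2^{(1/2-\beta)k}\sqrt{d/(Tl)}$ while $2^k\le Tl/d$, and $2^{-\beta k}$ afterwards. Summing gives the three cases.

In case (b), the $k$-th term is

$$\min\Big\{2^{-\beta k},\ 2^{(1-\beta)k/2}\sqrt{d\log_2m/l}\Big\}.$$

The sum is comparable to the value at which the two expressions cross. This happens at $2^{(1+\beta)k}=l/(d\log_2m)$. ∎

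**Corollary 2.** Given labelled data, run the traditional learner on each subject separately. Let $\pi_\tau$ be the probability of subject $\tau$. By (5) and concavity, the expected excess risk is at most

$$\sum_\tau\pi_\tau^{1-\beta}(2d/n)^\beta\le(2md/n)^\beta.$$

So Theorem 2 applies with $2md$ in place of $d$. Under either limit condition, $u_k\to0$ for each fixed $k$. Hence $\Psi\to0$ by dominated convergence. ∎

## F. Proof of Theorem 4

### Part (i)

We use the following selection theorem (Devroye and Lugosi 2001, Theorem 6.3, with Hoeffding's inequality). Given $M$ candidate densities and $O(\varepsilon^{-2}\ln(M/\delta))$ fresh samples from $\mu$, one can select, with probability $1-\delta/2$, a candidate whose distance from $\mu$ is at most three times the best distance plus $\varepsilon/2$.

Let $J$ be the first level with $\gamma_J\le\varepsilon/60$. In this part put

$$\delta'=\frac{\delta}{6mJ},\qquad d=\lceil d(\delta')\rceil,\qquad n_k=2^kmd,\qquad K=900C_0.$$

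**The candidates.** We build a tree whose nodes are joint densities $\hat P$ on $Z\times\{1,\dots,m\}$. The root, at depth $0$, is arbitrary. All nodes at depth $k\le J$ use the same fresh batch of $n_k$ points.

To form the children of a node $\hat P$, draw a label for each point of the next batch from $\hat P(\tau|z)$. Create one child for each pair consisting of

- a labelling that differs from the drawn one in at most $Kn_k\gamma_k$ places, and
- a weight vector $\hat w$ in a $\gamma_k$-net of the simplex, in total variation, of size at most $(2/\gamma_k)^m$.

The child is $\sum_\tau\hat w_\tau\hat f_\tau\otimes\delta_\tau$. Here $\hat f_\tau$ is the learner's output on the $N_\tau$ points labelled $\tau$, run with confidence parameter $\delta'$ and accuracy $(d/N_\tau)^\beta$. If $N_\tau\le d$, then $\hat f_\tau$ is arbitrary. The candidates are the $Z$-marginals of all the nodes.

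Each node tries at most $(em/\gamma_k)^{Kn_k\gamma_k}$ labellings. Since $n_k\gamma_k\ge m$ grows geometrically, the number $M$ of candidates satisfies $\ln M=O(n_J\gamma_J\ln(m/\varepsilon))$. Selection therefore uses the stated number of samples. The batches use only $O(md\,\varepsilon^{-1/\beta})$ more.

**Some candidate is accurate.** Choose $f=\sum_\tau w_\tau f_\tau\in\mathcal F^m$ such that $\rho=\mathrm{TV}(f,\mu)$ is within $\varepsilon/(80C_0)$ of the optimum. Draw $(z',\tau)$ from this mixture together with its component label. Couple $z'$ with $z\sim\mu$ so that $\Pr(z\ne z')=\rho$. The law $P=\sum_\tau w_\tau\mu_\tau\otimes\delta_\tau$ of $(z,\tau)$ then satisfies $\sum_\tau w_\tau\mathrm{TV}(\mu_\tau,f_\tau)\le\rho$. Such a decomposition is also used by Ashtiani, Ben-David and Mehrabian.

Call a node at depth $k$ *good* if $\mathrm{TV}(\hat P,P)\le C_0\rho+9\gamma_k$. The root is good. Suppose we have reached a good node $\hat P$ at depth $k-1$, and that $\rho\le27\gamma_{k-1}$. Then

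$$\int\mathrm{TV}\big(P(\cdot|z),\hat P(\cdot|z)\big)\,d\mu(z)\le2\,\mathrm{TV}(P,\hat P)\le144C_0\gamma_k.$$

Couple the labels drawn at this node optimally with "true" labels from $P(\cdot|z)$, independently across points. The number of disagreements is binomial with mean at most $Kn_k\gamma_k/6$. It exceeds $Kn_k\gamma_k$ with probability at most $2^{-Kn_k\gamma_k}\le\delta'$. Outside this event, the true labelling is among those tried.

With its true labels, the batch is an independent sample from $P$. Suppose $n_kw_\tau\ge8d$. Then, except with probability $2\delta'$, we have $N_\tau\ge n_kw_\tau/2$ and the learner succeeds. In that case

$$\mathrm{TV}(\hat f_\tau,\mu_\tau)\le C_0\,\mathrm{TV}(f_\tau,\mu_\tau)+\big(8d/(n_kw_\tau)\big)^\beta.$$

For the other subjects of positive weight this bound is trivial. Its average with weights $w_\tau$ is at most $C_0\rho+8\gamma_k$. So the child with the true labelling and the nearest $\hat w$ is good.

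Each step fails with probability at most $3m\delta'$. With probability $1-\delta/2$, we therefore reach a good node either at depth $J$ or at a depth $k$ with $\rho>27\gamma_k$. Its marginal is within $(C_0+\frac13)\rho+9\gamma_J$ of $\mu$. The selected candidate is then within

$$(3C_0+1)\rho+27\gamma_J+\varepsilon/2\le(3C_0+1)\,\mathrm{opt}(\mathcal F^m,\mu)+\varepsilon.\qquad∎$$

### Part (ii)

Put $\eta=10\varepsilon\le1/10$ and $r=\lceil d_0\eta^{1-1/\beta}\rceil+4$. Take a prime $q\in[16m,32m]$, and let $Z=\{\star\}\cup(\mathbb F_q^r\times\mathbb F_q)$. Let $U$ be uniform on $\mathbb F_q^r\times\mathbb F_q$. For $a\in\mathbb F_q^r$, let $U_a$ be uniform on the graph $G_a$ of $x\mapsto a\cdot x$. Define

$$f_a=(1-\eta)\delta_\star+\eta U_a,\qquad \mathcal F=\{U\}\cup\{f_a:a\in\mathbb F_q^r\}.$$

**The class satisfies (H).** Let $d(\delta)$ be a large constant multiple of $d_0+\ln(1/\delta)$. The learner returns $U$ if fewer than half of its $n$ samples are $\star$. Otherwise it returns an $f_a$ whose graph contains the most samples.

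If $\mathrm{opt}\ge1/10$, every answer is acceptable. Otherwise, by Hoeffding's inequality, the first test correctly decides whether the closest member is $U$, except with probability $\delta/2$. It remains to treat the case where the closest member is some $f_{a^*}$.

Every $f_a$ is within $\mathrm{opt}+\eta$ of $\mu$. This is acceptable if $\mathrm{opt}\ge\eta/10$, or if the requested accuracy is at least $\eta$. In the remaining case, $n\eta$ exceeds a large constant multiple of $r+\ln(1/\delta)$. Couple the sample with a clean sample from $f_{a^*}$. Except with probability $\delta/2$, the following three events all occur.

- The two samples differ in at most $0.2n\eta$ places.
- The clean sample has $t\ge0.9n\eta$ points other than $\star$.
- Every graph $G_a$ with $a\ne a^*$ contains fewer than $t/2$ of these points.

The first two follow from Chernoff's bound. Given $t$, the third fails with probability at most $q^r2^tq^{-t/2}\le q^{r-t/4}$.

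On the clean sample, $a^*$ leads every other $a$ by more than $0.45n\eta$. The changed points reduce this lead by at most $0.4n\eta$. So the learner returns $f_{a^*}$.

**Its mixtures are hard to learn.** Put $m'=m-1$. Consider tuples $\mathbf a=(a_1,\dots,a_{m'})$ in which $a_j$ has first coordinate $j$. Each position has $q^{r-1}\ge16$ possible values. A greedy choice gives $M$ tuples, any two differing in at least $m'/2$ positions, with

$$M\ge\frac{q^{(r-1)m'}}{2^{m'}q^{(r-1)m'/2}}\ge q^{(r-1)m'/4}.$$

Define

$$\mu_{\mathbf a}=\tfrac12U+\frac1{2m'}\sum_jf_{a_j}\in\mathcal F^m,\qquad \mu_0=\tfrac{1+\eta}2U+\tfrac{1-\eta}2\delta_\star.$$

Take two chosen tuples $\mathbf a\ne\mathbf a'$, and let $E=\bigcup_jG_{a_j'}$. Then $U_a(E)=1$ if $a$ occurs in $\mathbf a'$, and $U_a(E)\le m'/q\le1/16$ otherwise. Therefore

$$\mathrm{TV}(\mu_{\mathbf a},\mu_{\mathbf a'})\ge15\eta/64>2\varepsilon,$$

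so an $\varepsilon$-accurate estimate identifies the tuple.

For distinct $a$, the functions $q\mathbf 1_{G_a}-1$ are orthogonal in $L^2(U)$, and each has squared norm $q-1$. Hence

$$\mathrm{KL}(\mu_{\mathbf a}\|\mu_0)\le\chi^2(\mu_{\mathbf a}\|\mu_0)\le\frac{\eta^2q}{2m'}\le32\eta^2.$$

Since $M\ge32$, Fano's inequality shows that success with probability $3/4$ requires

$$l\ge\frac{\ln M}{64\eta^2}=\Omega\big(d_0\,\varepsilon^{-1-1/\beta}\,m\ln m\big).\qquad∎$$
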